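# Possibilistic Normal Programs on $n$ Atoms Have at Most $k^{n/2}$ Answer Sets over $k\ge4$ Certainty Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the semantics of Bauters, Schockaert, De Cock and Vermeir, a possibilistic normal program can have infinitely many answer sets. Their simulation in classical answer set programming finds those whose degrees lie on a finite scale. We determine how many of these there can be. Over a scale of $k\ge4$ degrees, a program with $n$ atoms, or with $n$ rules, has at most $k^{n/2}$ answer sets. For even $n$, this is attained on every scale closed under $c\mapsto1-c$. For odd $n\ge3$, we determine the maximum on such scales up to a factor $8/3$. The bound is about the square root of the one given by the antichain property, and it fails for $k=2$ and $k=3$. We obtain it together with a sharp weighted inequality, using a randomized encoding of answer sets with one bit per atom.

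## 1 Introduction

In answer set programming (ASP), the solutions of a problem are described as the stable models of a logic program (Gelfond and Lifschitz, 1988). Possibilistic ASP (PASP) lets rules and conclusions carry degrees of certainty (Nicolas et al., 2006). Bauters et al. (2010) gave PASP a semantics in which '$not\ a$' holds to degree $1-c$ when $a$ is derived with certainty $c$. They also showed how a classical solver can compute the answer sets whose degrees belong to a finite scale $C$.

A distinctive feature of this semantics is that a program can choose its own degrees. Consider the following program $P_{loop}$, taken from their Example 3:

$$\mathbf{1:}\ a\leftarrow not\ b\qquad\qquad \mathbf{1:}\ b\leftarrow not\ a .$$

Its answer sets are $\{a^c,b^{1-c}\}$ for $c\in[0,1]$. On the scale $\{0,0.2,\dots,1\}$ it thus offers six alternatives, and $n/2$ disjoint copies offer $6^{n/2}$.

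This construction looks wasteful, because half of the atoms only repeat the information in the other half. In classical ASP it is wasteful indeed. The copies have $2^{n/2}$ answer sets, whereas other programs on $n$ atoms have $\binom{n}{n/2}$, since every antichain of sets is the family of answer sets of some program. Possibilistic answer sets also form an antichain, and on a scale of $k$ degrees the largest antichain has size $\Theta(k^{n-1}/\sqrt n)$. One might therefore expect to do far better than $k^{n/2}$.

We show that no improvement is possible once the scale has four degrees. Let

$$\beta(n,k)=\begin{cases}k^{n/2}&\text{if } n\text{ is even},\\[2pt] \dfrac{4k}{k+4}\,k^{(n-1)/2}&\text{if } n\text{ is odd},\end{cases}$$

so that $\beta(n,k)\le k^{n/2}$. For $k\ge4$, a possibilistic normal program with at most $n$ distinct heads has at most $\beta(n,k)$ answer sets over any scale of $k$ degrees. This holds whatever its weights, the number and length of its rules, and its positive recursion. On scales closed under $c\mapsto1-c$, the bound is exact for even $n$ and within a factor $8/3$ for odd $n\ge3$. In particular, offering $k^d$ alternatives on such a scale takes exactly $2d$ atoms and $2d$ rules, however the alternatives are encoded.

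Section 2 fixes notation. Section 3 isolates the one property of answer sets that we need. Section 4 constructs the encoding, and Section 5 derives the upper bounds from it. Section 6 gives the examples that show their sharpness. We close with related work and conclusions.

## 2 Preliminaries

### 2.1 Possibilistic ASP

A *possibilistic normal program* $P$ is a finite set of rules

$$\mathbf{c:}\ a_0\leftarrow a_1,\dots,a_l,\ not\ b_1,\dots,not\ b_m$$

with weights $c\in[0,1]$. It is *definite* if $not$ does not occur. A *valuation* maps atoms to $[0,1]$. For a definite program $R$, the valuation $R^\star$ assigns to $a$ the largest $c>0$ such that $a$ is classically derivable from the rules of weight at least $c$. It assigns $0$ if there is no such $c$.

The *reduct* $P^V$ with respect to a valuation $V$ replaces the rule above by $a_0\leftarrow a_1,\dots,a_l$ with weight

$$\min\bigl(c,\ 1-V(b_1),\dots,1-V(b_m)\bigr).$$

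The valuation $V$ is an *answer set* of $P$ if $V=(P^V)^\star$. This is the syntactic form of the semantics of Bauters et al. (2010, Section 5).

Throughout, the heads of $P$ are among the atoms $[n]=\{1,\dots,n\}$. Any other atom has degree $0$ in all answer sets, so we identify an answer set with its restriction to $[n]$. A *scale* is a finite set $C\subseteq[0,1]$. It is *symmetric* if it is closed under $c\mapsto 1-c$. An answer set is *over* $C$ if it lies in $C^n$. The weights of $P$ need not belong to $C$.

### 2.2 Signs

We centre valuations by writing $v(a)=V(a)-\frac12$. The *sign vector* of $v\in\mathbb R^n$ is $\operatorname{sgn}v\in\{+,-,0\}^n$. The *support* $\operatorname{supp}v$ is the set of atoms where $v$ is non-zero. Two vectors, or sign vectors, *clash at* $a$ if one is positive and the other negative at $a$. They *clash* if they clash at some atom. The words "first" and "last" refer to the order of $[n]$.

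## 3 Mirrored families

Intuitively, an atom can only be more certain in one answer set than in another if some negated atom is correspondingly less certain.

**Definition 1.** *A family $S\subseteq\mathbb R^n$ is* mirrored *if, for all $v,w\in S$ and every $a$ with $v(a)>w(a)$, there is an atom $b$ with*

$$v(b)\le-v(a)\quad\text{and}\quad w(b)\ge-w(a).\tag{1}$$

**Proposition 1.** *The centred answer sets of a possibilistic normal program form a mirrored family.*

*Proof.* Let $V,W$ be answer sets with $s=V(a)>W(a)=t$. Take a derivation of $a$ from rules of weight at least $s$ in $P^V$. If all these rules had weight greater than $t$ in $P^W$, we would have $W(a)>t$. So some rule of $P$ gets weight at least $s$ in $P^V$ and at most $t$ in $P^W$.

The weight of this rule in $P$ is at least $s>t$. Hence its body contains some '$not\ b$' with $1-W(b)\le t$, and we also have $1-V(b)\ge s$. Since $W(b)>0$, the atom $b$ lies in $[n]$. Centring gives (1). ∎

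If $S$ is mirrored, then so are its subfamilies and $-S=\{-v\mid v\in S\}$. We often use the following special case of (1).

> **Clash property.** If $v,w\in S$ and $v(a)>0>w(a)$, then there is an atom $b$ with $v(b)<0<w(b)$, $|v(b)|\ge|v(a)|$ and $|w(b)|\ge|w(a)|$.

The next proposition reduces arbitrary scales to symmetric ones.

**Proposition 2.** *Let $D\subseteq\mathbb R$ be finite, and let $S\subseteq D^n$ be mirrored with $|S|\ge2$. Then there is a mirrored family of the same size with values in $D_0=D\cap(-D)$.*

*Proof.* Let $v,w\in S$ and $v(a)>w(a)$. Among the atoms $a'$ with $v(a')\ge v(a)$ and $w(a')\le w(a)$, choose one that maximizes $v(a')-w(a')$. Applying (1) at $a'$ gives an atom $b$, and $w(b)>v(b)$. Applying (1) to $(w,v)$ at $b$ gives an atom $a''$ with

$$v(a'')\ge-v(b)\ge v(a'),\qquad w(a'')\le-w(b)\le w(a').$$

By maximality, all four inequalities are equalities. Thus $v(a')=-v(b)$ and $w(a')=-w(b)$ belong to $D_0$. In particular $D_0\neq\emptyset$.

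Let $\varphi:D\to D_0$ be non-decreasing and fix $D_0$ pointwise. Then $\varphi\circ v$ and $\varphi\circ w$ still differ at $a'$. Moreover,

$$\varphi(v(b))=-\varphi(v(a'))\le-\varphi(v(a)),\qquad \varphi(w(b))=-\varphi(w(a'))\ge-\varphi(w(a)).$$

Since $\varphi(v(a))>\varphi(w(a))$ implies $v(a)>w(a)$, the map $v\mapsto\varphi\circ v$ sends $S$ injectively onto a mirrored family. ∎

## 4 Encoding with one bit per atom

In this section we fix a finite mirrored family $S$. We also fix, for each atom $a$, a *list* $L_a\subseteq[0,\infty)$ with $|L_a|\le2$. A vector $v\in S$ is *listed* if $v(a)\in L_a$ whenever $v(a)>0$. Its negative values are unrestricted.

We will encode listed vectors by words in $\{+,-\}^n$. The signs alone appear to use up all $n$ bits. However, clashes never come singly, and this leaves room to record the magnitudes by reversing some of the signs.

### 4.1 Non-zero coordinates

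**Definition 2.** *Let $\operatorname{sgn}u=\operatorname{sgn}v$. An atom $i$ is a* peak *of $(u,v)$ if $|u(i)|>|v(i)|$ and every atom $j$ with $|u(j)|\ge|u(i)|$ satisfies*

$$|v(j)|\ge|v(i)|,\quad\text{with strict inequality if } j>i.\tag{2}$$

If $|u(a)|>|v(a)|$ for some $a$, then $(u,v)$ has a peak, namely the last atom that maximizes $|u(i)|-|v(i)|$.

**Definition 3.** *We define sets $B(v)\subseteq\operatorname{supp}v$ for all listed $v$ simultaneously, by recursion on $i=1,\dots,n$. We put $i\in B(v)$ iff there is a listed $u$ such that*

- *$\operatorname{sgn}u=\operatorname{sgn}v$,*
- *$B(u)\cap[i-1]=B(v)\cap[i-1]$, and*
- *$i$ is a peak of $(u,v)$.*

*Such a $u$ is a* witness *for $i\in B(v)$. The* code *$\hat v$ is obtained from $\operatorname{sgn}v$ by reversing the signs on $B(v)$.*

**Example 1.** *Let $s>t>0$. Let $S$ consist of the centred answer sets $(s,-s)$, $(t,-t)$, $(-s,s)$, $(-t,t)$ and $(0,0)$ of $P_{loop}$, and let $L_1=L_2=\{s,t\}$. Then $(s,-s)$ is a witness for $2\in B((t,-t))$. The four non-zero vectors receive the codes $(+,-)$, $(+,+)$, $(-,+)$ and $(-,-)$, in that order.*

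We first separate vectors with equal signs, and then vectors that clash.

**Proposition 3.** *Distinct listed vectors with the same sign vector have different codes.*

*Proof.* Suppose that $v\ne w$ are listed, with $\operatorname{sgn}v=\operatorname{sgn}w$ and $B(v)=B(w)$. After possibly exchanging them, $(v,w)$ has a peak $i$. Then $v$ is a witness for $i\in B(w)$. Hence also $i\in B(v)$, with some witness $u$, and

$$|u(i)|>|v(i)|>|w(i)|.$$

There is an atom $b$ with $u(b)\ge|u(i)|$ and $w(b)\le|w(i)|$. Indeed, if $u(i)>0$ we take $b=i$, and otherwise we apply (1) to $(w,u)$ at $i$.

The three vectors have the same signs, so all are positive at $b$. As they are listed and $u(b)\ne w(b)$, we get $v(b)\in L_b=\{u(b),w(b)\}$.

- If $v(b)=u(b)$, then $|v(b)|>|v(i)|$ and $|w(b)|\le|w(i)|$.
- If $v(b)=w(b)$, then $|u(b)|\ge|u(i)|$ and $|v(b)|<|v(i)|$.

The second case contradicts (2) for the peak $i$ of $(u,v)$. In the first case, (2) for the peak $i$ of $(v,w)$ only yields $|w(b)|=|w(i)|$. To exclude it, we use our freedom in choosing that peak: we take $i$ to be the last atom maximizing $|v(i)|-|w(i)|$. The first case then contradicts this maximality. ∎

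**Proposition 4.** *If two listed vectors clash, then their codes clash.*

*Proof.* Let $v,w$ clash at $a$. Say that $j$ *dominates* $a$ for $(v,w)$ if $v,w$ clash at $j$, $|v(j)|\ge|v(a)|$ and $|w(j)|\ge|w(a)|$. We prove the following by induction on $i=1,\dots,n+1$.

> $(H_i)$ Let $v,w$ be listed vectors whose codes do not clash on $[i-1]$. Then every atom at which $v,w$ clash is dominated by at least two atoms $j\ge i$.

The proposition follows from $(H_{n+1})$. The statement $(H_1)$ is the clash property, since an atom dominates itself.

Assume $(H_i)$. Let $v,w$ be listed, with codes that do not clash on $[i]$, and let $v,w$ clash at $a$. If $i$ does not dominate $a$, then $(H_i)$ already supplies two dominating atoms greater than $i$.

So suppose that $i$ dominates $a$. The vectors clash at $i$ and their codes do not, so $i$ lies in exactly one of $B(v)$ and $B(w)$. By symmetry, let $i\in B(v)$, with witness $u$.

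The codes $\hat u$ and $\hat v$ agree on $[i-1]$, and $u,w$ clash at $i$. By $(H_i)$, some $j>i$ dominates $i$ for $(u,w)$. Then $v,w$ clash at $j$ and $|w(j)|\ge|w(i)|$. By (2), we also have $|v(j)|>|v(i)|$.

Now apply $(H_i)$ to $(v,w)$ and $j$. It gives two atoms in $\{i,\dots,n\}$ that dominate $j$, and hence $a$. Neither of them is $i$, because $|v(j)|>|v(i)|$. This proves $(H_{i+1})$. ∎

### 4.2 Zero coordinates

The code $\hat w$ leaves the atoms of $U(w)=\{a\mid w(a)=0\}$ blank. These are the atoms of certainty $\frac12$. We fill them in so as to avoid the signs that other vectors could place there.

**Definition 4.** *Let $w\in S$. Let $v\in S$ not clash with $w$, and let $t>0$. Keep the signs of $v$ on $\{a\in U(w)\mid |v(a)|\ge t\}$ and put $0$ elsewhere. If the resulting sign vector is non-zero, it is a* pattern *of $w$, said to be* given by $v$ at level $t$.

*A* filling *of $w$ is a map $X:U(w)\to\{+,-\}$ that extends no pattern of $w$, where $X$* extends *$y$ if it agrees with $y$ on $\operatorname{supp}y$. The set of fillings is $Z(w)$. A pattern is* critical *for $X$ if it disagrees with $X$ at the last atom of its support and agrees with $X$ on the rest of its support.*

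If $U(w)=\emptyset$, then the empty map is the only filling. Patterns of $w$ have two basic properties.

**(P1)** *Every pattern has both a positive and a negative entry.* Let $y$ be given by $v$ at level $t$, and let $y(a)=+$. By (1) there is an atom $b$ with $v(b)\le-t$ and $w(b)\ge0$. As $v,w$ do not clash, $w(b)=0$, so $y(b)=-$. The case $y(a)=-$ follows by passing to $-S$.

**(P2)** *If $y(a)=+$ and $y'(a)=-$, then $y(b)=-$ and $y'(b)=+$ for some $b$.* Apply the clash property to the vectors $v,v'$ that give $y,y'$. At the resulting atom $b$ we have $w(b)=0$, since $w$ clashes with neither vector. Both magnitudes at $b$ are at least those at $a$, so $b$ lies in both supports.

**Proposition 5.** *Every $w\in S$ has a filling. For each filling $X$, there is a partition $U(w)=U^+\cup U^-$ such that*

1. *all positive entries of patterns critical for $X$ lie in $U^+$, and all their negative entries lie in $U^-$;*
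2. *$|Z(w)|\ge2^{|U^+|}$ and $|Z(w)|\ge2^{|U^-|}$.*

*Proof.* Any partial assignment of signs on $U(w)$ that extends no pattern can be completed to a filling, one atom at a time. Indeed, if both choices at a new atom $a$ completed a pattern, these two patterns would clash only at $a$, contrary to (P2). It follows that $|Z(w)|\ge2^{|E|}$ for every set $E\subseteq U(w)$ that contains the support of no pattern. Taking $E=\emptyset$ shows that fillings exist.

Patterns critical for $X$ do not clash with one another. Otherwise, by (P2), two of them clash at atoms $a<b$. Then $a$ is last in neither support, so both agree with $X$ at $a$, which is absurd.

Extend the critical patterns to a maximal set $M$ of pairwise non-clashing patterns. Let $U^+$ consist of the atoms where some member of $M$ is positive, and let $U^-=U(w)\setminus U^+$. Then claim 1 holds. For claim 2, it suffices to show that neither part contains the support of a pattern $y$.

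Suppose that $\operatorname{supp}y\subseteq U^+$. By (P1), $y$ is negative at an atom where some $y'\in M$ is positive. By (P2), $y'$ is negative at an atom of $\operatorname{supp}y\subseteq U^+$. So $y'$ clashes with a member of $M$, a contradiction.

Suppose that $\operatorname{supp}y\subseteq U^-$. By (P1), $y\notin M$, so $y$ clashes with some $y'\in M$. By (P2), there is an atom where $y$ is negative and $y'$ is positive. That atom lies in $U^+$, again a contradiction. ∎

**Definition 5.** *A pair $(w,X)$ with $w\in S$ and $X\in Z(w)$ is* admissible *if $w$ is listed and $0\in L_a$ for every atom $a$ at which a pattern critical for $X$ is positive. Its* word *is the element of $\{+,-\}^n$ that equals $\hat w$ on $\operatorname{supp}w$ and $X$ on $U(w)$.*

**Example 2.** *In Example 1, the vector $w=(0,0)$ has patterns $(+,-)$ and $(-,+)$, and fillings $(+,+)$ and $(-,-)$. Neither filling gives an admissible pair. Now replace $L_1$ by $\{s,0\}$. The vector $(t,-t)$ ceases to be listed, and the pair $(w,(+,+))$ becomes admissible and takes over its word.*

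**Proposition 6.** *Distinct admissible pairs have different words. In particular, there are at most $2^n$ admissible pairs.*

*Proof.* Let $(v,X')$ and $(w,X)$ be admissible pairs with the same word. By Proposition 4, $v$ and $w$ do not clash. We show that $v$ vanishes on $U(w)$.

Suppose instead that $t=\max_{a\in U(w)}|v(a)|>0$. Let $y$ be the pattern of $w$ given by $v$ at level $t$. On $\operatorname{supp}y$ we have $X=\hat v$. Since $X$ does not extend $y$, the set $\operatorname{supp}y\cap B(v)$ is non-empty. Let $i$ be its first atom, and let $u$ be a witness for $i\in B(v)$.

The vector $u$ has the signs of $v$, so it does not clash with $w$. Let $y'$ be the pattern of $w$ given by $u$ at level $|u(i)|$. Its support contains $i$.

By (2), every $j\in\operatorname{supp}y'$ has $|v(j)|\ge t$, strictly so if $j>i$. By the choice of $t$, it follows that $\operatorname{supp}y'\subseteq\operatorname{supp}y$ and that $i$ is the last atom of $\operatorname{supp}y'$. By the choice of $i$, the filling $X$ agrees with $y'$ on the earlier atoms of its support and disagrees at $i$. Thus $y'$ is critical for $X$.

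By (P1), there is an atom $a$ with $y'(a)=+$. Admissibility gives $0\in L_a$. As $v$ and $u$ are listed, $L_a$ also contains $v(a)=t$ and $u(a)\ge|u(i)|>t$. This contradicts $|L_a|\le2$.

Hence $\operatorname{supp}v\subseteq\operatorname{supp}w$, and by symmetry the supports are equal. So $\operatorname{sgn}v=\operatorname{sgn}w$ and $\hat v=\hat w$. Proposition 3 gives $v=w$, and then $X'=X$. ∎

## 5 Counting possibilistic answer sets

We now choose the lists at random, and apply the encoding once to $S$ and once to $-S$. Combining the two estimates produces the square root.

**Theorem 1.** *For each $a\in[n]$, let $\mu_a:[0,1]\to[0,1]$ be finitely supported, with*

$$\sum_c\mu_a(c)\le1,\qquad \mu_a(c)=\mu_a(1-c),\qquad \mu_a(\tfrac12)\le\tfrac12,\qquad \mu_a(c)\le\tfrac14\ \text{ for } c\ne\tfrac12 .$$

*Then every possibilistic normal program $P$ with heads in $[n]$ satisfies*

$$\sum_{V\text{ an answer set of }P}\ \prod_{a=1}^n\sqrt{\mu_a(V(a))}\ \le\ 1.$$

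*Proof.* Write $\nu_a(x)=\mu_a(x+\frac12)$, which is an even function. Let $S\subseteq[-\frac12,\frac12]^n$ be any finite mirrored family.

Put $q_a(x)=4\nu_a(x)$ for $x>0$, and $q_a(0)=2\nu_a(0)$. These numbers are at most $1$, and their sum is at most $2$. Place disjoint half-open intervals of lengths $q_a(x)$ in $[0,2)$, and draw $\xi_a$ uniformly from $[0,1)$. Let $L_a$ consist of those $x$ whose interval contains $\xi_a$ or $\xi_a+1$. Then $|L_a|\le2$ and $\Pr[x\in L_a]=q_a(x)$. Do this independently for all atoms.

For $w\in S$ and $X\in Z(w)$, fix a partition $U^+,U^-$ as in Proposition 5. Neither the fillings nor this partition depend on the lists. The sets

$$A^+=\{a\mid w(a)>0\}\cup U^+,\qquad A^-=\{a\mid w(a)<0\}\cup U^-$$

partition $[n]$. Put

$$f^\pm(w,X)=\prod_{a\in A^\pm}4\nu_a(w(a)).$$

The pair $(w,X)$ is admissible whenever $w(a)\in L_a$ for all $a\in A^+$. This event has probability

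$$2^{-|U^+|}f^+(w,X)\ \ge\ \frac{f^+(w,X)}{|Z(w)|}.$$

Taking expectations in Proposition 6 gives $\sum_w\sum_X f^+(w,X)/|Z(w)|\le2^n$.

Passing to $-S$ negates all patterns and fillings and preserves criticality. So $(-w,-X)$ is admissible for $-S$ whenever $-w(a)\in L_a$ for all $a\in A^-$. The same bound therefore holds for $f^-$, and

$$\sum_{w\in S}\frac1{|Z(w)|}\sum_{X\in Z(w)}\frac{f^+(w,X)+f^-(w,X)}2\ \le\ 2^n.\tag{3}$$

Finally, $\frac12(f^++f^-)\ge\sqrt{f^+f^-}=2^n\prod_a\sqrt{\nu_a(w(a))}$. The theorem follows by taking for $S$ the centred answer sets that contribute a non-zero term. This family is finite, and it is mirrored by Proposition 1. ∎

Uniform weights give our main result.

**Theorem 2.** *Let $k\ge4$. A possibilistic normal program with at most $n$ distinct heads has at most $\beta(n,k)$ answer sets over any scale of $k$ degrees. This applies in particular to programs with at most $n$ atoms, and to programs with at most $n$ rules.*

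*Proof.* We prove the bound for every mirrored family $S\subseteq D^n$ with $D\subseteq[-\frac12,\frac12]$ and $|D|\le k$. We may assume that $|S|\ge2$ and, by Proposition 2, that $D=-D$.

Take $\nu_a=1/k$ on $D$ and $0$ elsewhere, and put $p=4/k\le1$. Since $j\mapsto p^j$ is convex and $|A^+|+|A^-|=n$, we have

$$f^++f^-=p^{|A^+|}+p^{|A^-|}\ \ge\ p^{\lfloor n/2\rfloor}+p^{\lceil n/2\rceil}.$$

Now (3) gives

$$|S|\le\frac{2^{n+1}}{p^{\lfloor n/2\rfloor}+p^{\lceil n/2\rceil}}=\beta(n,k).\qquad∎$$

The same argument controls the answer sets that lie outside the scale.

**Corollary 1.** *Let $k\ge5$ be odd, and let $P$ be a possibilistic normal program with heads in $[n]$. There is a set of at most $\beta(n,k)$ valuations such that every answer set of $P$ in $[0,1]^n$ is within $\frac1{2k}$ of one of them on all atoms.*

*Proof.* Let $\varphi$ round $[-\frac12,\frac12]$ to the nearest multiple of $1/k$, breaking ties towards $0$. This map takes $k$ values, is non-decreasing, and satisfies $\varphi(-x)=-\varphi(x)$. It therefore sends mirrored families to mirrored families. Apply the proof of Theorem 2 to the image of the centred answer sets. ∎

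## 6 Sharpness of the bounds

**Proposition 7.** *Let $C$ be a symmetric scale of $k\ge4$ degrees. Consider the maximum number of answer sets over $C$, either among possibilistic normal programs with $n$ atoms or among those with $n$ rules. For even $n$ it equals $k^{n/2}$. For odd $n\ge3$ it lies between $\lfloor3k/2\rfloor\,k^{(n-3)/2}$ and $\beta(n,k)$, and the ratio of these bounds is less than $8/3$.*

*Proof.* The upper bounds are Theorem 2. For even $n$, take $n/2$ disjoint copies of $P_{loop}$. For odd $n$, take $(n-3)/2$ copies together with the rules

$$\mathbf{1:}\ a_1\leftarrow not\ a_2,not\ a_3\qquad \mathbf{1:}\ a_2\leftarrow not\ a_1,not\ a_3\qquad \mathbf{1:}\ a_3\leftarrow not\ a_1,not\ a_2$$

on three further atoms. Giving one of these atoms a degree $c\ge\frac12$ and the other two the degree $1-c$ yields an answer set of the three rules. Over $C$ there are $\lfloor3k/2\rfloor$ such valuations. The ratio of the bounds is at most $8k^2/((k+4)(3k-1))<8/3$. ∎

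For even $n$, the copies of $P_{loop}$ also give equality in Theorem 1 whenever all $\mu_a$ are the same probability distribution. They make Corollary 1 exact as well. Their answer sets project onto $[0,1]^{n/2}$, and by volume this cube cannot be covered by fewer than $k^{n/2}$ cubes of side $1/k$.

The next example shows that the thresholds $k\ge4$ and $\mu_a(c)\le\frac14$ cannot be relaxed.

**Example 3.** *Let $n=2h$. For each atom $a$ and each set $\{b_1,\dots,b_h\}$ of $h$ other atoms, take the rule*

$$\mathbf{1:}\ a\leftarrow not\ b_1,\dots,not\ b_h .$$

*Fix $c>\frac12$ and a set $A$ of $h$ atoms. Give degree $c$ to the atoms in $A$ and $1-c$ to the others. The body that negates exactly the complement of $A$ has value $c$, and all other bodies have value $1-c$. So this valuation is an answer set.*

*If all $\mu_a$ equal a symmetric $\mu$, the sum in Theorem 1 is therefore at least $\binom{2h}{h}\mu(c)^h$. This is unbounded in $h$ as soon as $\mu(c)>\frac14$. Likewise, taking $c=1$ shows that the bound $k^{n/2}$ fails by an exponential factor on the scales $\{0,1\}$ and $\{0,\frac12,1\}$.*

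Theorem 1 still gives a sharp inequality on the three-element scale.

**Example 4.** *Give weight $1$ to the rules of a classical normal program on $n$ atoms. Its answer sets over $\{0,\frac12,1\}$ are then its three-valued stable models in the sense of Przymusinski (1990). Let $u(V)$ be the number of undefined atoms of such a model. The weights $(\frac14,\frac12,\frac14)$ in Theorem 1 give*

$$\sum_V2^{u(V)/2}\le2^n ,$$

*with equality for disjoint copies of $P_{loop}$.*

## 7 Related Work

The semantics studied here is due to Bauters et al. (2010), as are the simulation and the observation that $P_{loop}$ has a continuum of answer sets. Bauters et al. (2015) add classical negation and disjunction, and analyse the complexity of reasoning. The best earlier estimate of the number of answer sets that we know of is the generic one for antichains in a product of chains (de Bruijn et al., 1951), which has order $k^{n-1}/\sqrt n$.

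The closest results concern two or three truth values. Cholewiński and Truszczyński (1999) prove that the maximum number of stable models of a normal program with $n$ rules is $\Theta(3^{n/3})$, and they show how to realize any antichain. The programs in Proposition 7 are built from their canonical programs. Applied to the simulation of a program with $n$ rules, their theorem gives only $O(3^{n(k-1)/3})$.

Ulbricht (2021) determines the maximum number of complete extensions of an argumentation framework, which is $3^{n/2}$ for an even number $n$ of arguments. By the correspondence of Wu et al. (2009), this is the case $k=3$ for programs with weights $1$, one rule per atom and no positive body atoms. Example 3 shows that, at $k=3$, this bound does not extend to all programs on $n$ atoms. For $k\ge4$, Theorem 2 needs no syntactic restriction.

As Bauters et al. (2010) point out, their reduct agrees with that of residuated logic programs when conjunction is the minimum. Our bounds therefore hold for those fuzzy programs too, with negation $1-c$. The choice of conjunction matters. Under Łukasiewicz conjunction, every valuation with sum $1$ is an answer set of the three rules in Proposition 7. This gives $k(k+1)/2$ answer sets on the equally spaced scale, whereas $\beta(3,k)<4k$.

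Several ingredients of the proof have classical origins. Proposition 1 is a graded form of the antimonotonicity of the Gelfond–Lifschitz operator. The coordinate-by-coordinate encoding was inspired by the inductive proof of the Sauer–Shelah lemma (Sauer, 1972). The greedy completion in Proposition 5 parallels the colouring of hypergraphs in which no two edges meet in exactly one vertex (Lovász, 1979). The lists are drawn by systematic sampling (Madow, 1949). Theorem 1 plays the role that the LYM inequality plays for Sperner's theorem (Lubell, 1966).

## 8 Conclusions

On symmetric scales of at least four degrees, independent two-atom loops have as many answer sets as any possibilistic normal program with the same number of atoms or rules. Classical ASP can make almost one independent choice per atom. On these scales, PASP needs two atoms for each freely chosen degree. The proof uses only one condition on pairs of answer sets, so it applies to any semantics whose models form a mirrored family.

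Two questions remain open. We have not determined the exact maximum for odd $n$, where our bounds differ by a factor below $8/3$. We also do not know whether the hypothesis $\mu_a(\frac12)\le\frac12$ in Theorem 1 can be dropped.

## References

- K. Bauters, S. Schockaert, M. De Cock and D. Vermeir (2010). Possibilistic answer set programming revisited. *Proc. UAI*. arXiv:1203.3466.
- K. Bauters, S. Schockaert, M. De Cock and D. Vermeir (2015). Characterizing and extending answer set semantics using possibility theory. *Theory and Practice of Logic Programming* 15. arXiv:1312.0127.
- N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk (1951). On the set of divisors of a number. *Nieuw Archief voor Wiskunde* 23.
- P. Cholewiński and M. Truszczyński (1999). Extremal problems in logic programming and stable model computation. *Journal of Logic Programming* 38. arXiv:cs/9901012.
- M. Gelfond and V. Lifschitz (1988). The stable model semantics for logic programming. *Proc. ICLP/SLP*.
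- L. Lovász (1979). *Combinatorial Problems and Exercises*. North-Holland.
- D. Lubell (1966). A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1.
- W. G. Madow (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20.
- P. Nicolas, L. Garcia, I. Stéphan and C. Lefèvre (2006). Possibilistic uncertainty handling for answer set programming. *Annals of Mathematics and Artificial Intelligence* 47.
- T. Przymusinski (1990). The well-founded semantics coincides with the three-valued stable semantics. *Fundamenta Informaticae* 13.
- N. Sauer (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.
- M. Ulbricht (2021). On the maximal number of complete extensions in abstract argumentation frameworks. *Proc. KR*, 707–711.
- Y. Wu, M. Caminada and D. Gabbay (2009). Complete extensions in argumentation coincide with 3-valued stable models in logic programming. *Studia Logica* 93.
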